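\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{defn}{Definition}[section]
\newtheorem{lemma}[defn]{Lemma}
\newtheorem{theorem}[defn]{Theorem}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tol}{\mathrm{tol}}
\newcommand{\dens}{\mathrm{dens}}
\newcommand{\Next}{\mathsf{Next}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\Goal}{\mathsf{Goal}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}

\title{A Removal Lemma for Markov Networks of Bounded Total Correlation, with Ackermann-Type Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A graphical model learned from data satisfies its conditional independencies (CIs) only up to some error. We ask whether a distribution with small errors must be close to one that satisfies the model exactly. For Bayesian networks, a total conditional mutual information of $2\delta^2$ is known to guarantee total variation distance at most $\delta$.

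We prove a positive and a negative result for Markov networks over finite domains. For every undirected graph, every bound on the total correlation, and every $\delta>0$, some positive error threshold guarantees distance at most $\delta$. The threshold does not depend on the domain sizes, no positivity is assumed, and the same holds for every set of saturated CIs. However, the reciprocal of the threshold has no primitive recursive bound that covers all graphs. For each level of the Ackermann hierarchy there is a fixed graph for which it grows at least that fast in $1/\delta$, even for strictly positive distributions of total correlation at most $1$. A graph on $100$ vertices already forces tower-type growth. The construction also gives Ackermann-type lower bounds for the induced removal lemma for partite hypergraphs, with a fixed finite list of forbidden patterns at each level.
\end{abstract}

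\section{Introduction}

A Probabilistic Graphical Model (PGM) is a list of conditional independencies (CIs) presented as a graph. Conclusions drawn from the model are justified by assuming that the distribution satisfies this list. Data can only show that the corresponding conditional mutual informations are small.

The \emph{relaxation problem} of Kenig and Suciu~\cite{KS} asks whether small errors in a set of CIs $\Sigma$ force small errors in the CIs that $\Sigma$ implies. Kenig~\cite{K} studied it for PGMs. The error of an implied CI is at most the total error $h(\Sigma)$ when $\Sigma$ is the recursive basis of a Bayesian network, and at most $\frac n2h(\Sigma)$ when $\Sigma$ consists of saturated CIs on $n$ variables. The intersection axiom admits no such bound, and~\cite{K} closes by asking which restrictions on the distribution would help.

These bounds concern one implied CI at a time. To use the model as a whole, one wants a single nearby distribution in which all of its CIs are true. We call this the \emph{repair problem}: how small must $h(\Sigma)$ be to ensure that the distribution is within distance $\delta$ of one that satisfies $\Sigma$? A repair transfers every property of the exact model that is stable in total variation, whether or not that property is a CI.

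\textbf{Results.}
We look for thresholds that do not depend on the sizes of the domains. Table~\ref{tab:results} gives a summary.

We prove that such a threshold exists for every set of saturated CIs, and so for every Markov network, provided that the total correlation of the distribution is bounded (Theorem~\ref{thm:removal}). Zero probabilities are allowed. The hypothesis cannot simply be dropped (Section~\ref{sec:needed}).

Our main result is that the threshold can be Ackermann-small (Theorem~\ref{thm:lower}). Let $G_k$ be the complete graph on $24k+4$ vertices with a perfect matching removed, where $k\ge3$. For small $\delta$, the threshold for $G_k$ is at most $1/F_{k-1}(\lceil1/\delta\rceil)$. Here $F_2$ is exponential, $F_3$ is of tower type, and each further function iterates the previous one. The examples are strictly positive and have arbitrarily small total correlation, but their domains are very large. The same construction bounds the induced removal lemma for partite hypergraphs from below (Theorem~\ref{thm:relations}).

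\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|}
\hline
CIs & Distributions & Threshold for distance $\delta$\\
\hline\hline
Recursive basis & all & $\ge2\delta^2$ (known)\\
Any saturated set & total correlation $\le L$ & $>0$ (Thm.~\ref{thm:removal})\\
Separations of $G_k$ & total correlation $\le L$ & $\le1/F_{k-1}(\lceil1/\delta\rceil)$ (Thm.~\ref{thm:lower})\\
\hline
\end{tabular}
\caption{Thresholds that are uniform over all finite domains. Here $0<L<\infty$. The last row holds for $k\ge3$ and all sufficiently small $\delta$.}
\label{tab:results}
\end{table}

\textbf{Related Work.}
For a single CI, the conditional mutual information equals the Kullback--Leibler (KL) divergence from the model. Kenig and Weinberger~\cite{KW} prove an analogous identity for junction trees. Ibinson, Linden and Winter~\cite{ILW} show that the identity fails for quantum states.

In combinatorics, a theorem that turns few violations into a small repair is called a removal lemma. R\"odl and Schacht~\cite{RS} and Austin and Tao~\cite{AT} prove such theorems for hereditary properties of hypergraphs. Our positive result adapts the limit method of Elek and Szegedy~\cite{ES} and of~\cite{AT} to unbounded real weights. It includes a standard proof of the Aldous--Hoover representation~\cite{Ald,Kal}, because we need the inverse coding as well.

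Moshkovitz and Shapira~\cite{MS} proved Ackermann-type lower bounds for hypergraph \emph{regularity}. These limit one method of proving removal lemmas, and do not bound the lemmas themselves. Infinite lists of forbidden graphs can force arbitrarily bad removal bounds~\cite{AS}. For a fixed finite list, the earlier lower bounds known to us are quasi-polynomial; see~\cite{CF}. Our construction borrows Stockmeyer's idea of using a short counter to verify a longer one~\cite{Sto}, Shamir's secret sharing~\cite{Sha}, and the self-correction of linear functions~\cite{BLR}. Its last step uses a quartic identity for the four-cycle of the kind studied in~\cite{GMS}.

\textbf{Organization.}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:repair} defines the repair problem. Section~\ref{sec:results} states the results. The lower bounds are proved in Section~\ref{sec:lower} and the removal lemma in Section~\ref{sec:removal}. Section~\ref{sec:conclusion} lists open questions.

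\section{Preliminaries}
\label{sec:prelim}

The variables $X_1,\dots,X_n$ have finite domains $D_1,\dots,D_n$. Logarithms are natural, and $[n]=\{1,\dots,n\}$. The \emph{fast-growing functions} are
\[
F_0(t)=t+1,\qquad F_{k+1}(t)=F_k^{(t)}(t),
\]
where the superscript denotes iteration. They are increasing, $F_1(t)=2t$, $F_2(t)=t2^t$, and $F_3(t)$ is at least a tower of $t$ twos. Every primitive recursive function is eventually dominated by some $F_k$~\cite{LW}.

\subsection{Conditional Independence}

A CI $\sigma=(X;Y|Z)$ is \emph{saturated} if $X,Y,Z$ partition the variables. For tuples $x,x'$ that agree on $Z$, let $x\bowtie x'$ be the tuple equal to $x$ on $X\cup Z$ and to $x'$ on $Y$. A nonnegative function $f$ \emph{satisfies} $\sigma$ if
\begin{equation}
\label{eq:swap}
f(x)f(x')=f(x\bowtie x')\,f(x'\bowtie x)\quad\text{whenever $x,x'$ agree on $Z$.}
\end{equation}
Equivalently, fixing $Z$ always leaves a matrix of rank at most one. For a probability mass function this is the statement $X\perp Y\mid Z$. Multiplying $f$ by a product of one-variable functions preserves~\eqref{eq:swap}.

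A relation $R\subseteq D_1\times\dots\times D_n$ satisfies $\sigma$ if its indicator does, that is, if $R$ is closed under $\bowtie$. This is a multivalued dependency. If a distribution satisfies $\sigma$, then so does its support.

\subsection{Background on Information Theory}

For a distribution $P$ and a CI $\sigma=(X;Y|Z)$, let $h_P(\sigma)=I(X;Y|Z)$, and let $h_P(\Sigma)=\sum_{\sigma\in\Sigma}h_P(\sigma)$. We write $d(P,Q)=\frac12\|P-Q\|_1$. Pinsker's inequality says that $2d(P,Q)^2\le\KL(P\|Q)$. The \emph{total correlation} is
\[
\TC(P)=\sum_iH(X_i)-H(X_1,\dots,X_n)=\min_{\mu\text{ product}}\KL(P\|\mu).
\]
The minimum is attained by the product of the marginals of $P$.

\section{Repair for Probabilistic Graphical Models}
\label{sec:repair}

\begin{defn}
The \emph{tolerance} $\tol(\Sigma,L,\delta)$ is the supremum of all $\varepsilon\ge0$ with the following property. For all finite domains and every $P$ with $\TC(P)\le L$ and $h_P(\Sigma)\le\varepsilon$, some distribution $Q$ on the same domains satisfies $\Sigma$ and has $d(P,Q)\le\delta$.
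\end{defn}

\subsection{Markov Networks and Saturated Independence}

For an undirected graph $G$ on the variables, let $\Sigma_G$ consist of the saturated CIs $(X;Y|Z)$ with $X,Y$ nonempty and no edge between them. We identify $(X;Y|Z)$ with $(Y;X|Z)$. Every separation in $G$ extends to a saturated one with the same separator. Hence the distributions that satisfy $\Sigma_G$ are those with the global Markov property.

Let $G_k$ be the complete graph on $24k+4$ vertices minus a perfect matching. Its only separations say that two matched variables are independent given all the others. So $\Sigma_{G_k}$ has $12k+2$ members, and the pairwise and global Markov properties coincide.

\subsection{Bayesian Networks}

Let $\Sigma$ be the recursive basis of a directed acyclic graph with parent sets $\pi(i)$. It says that each variable is independent of its other predecessors given its parents. The distribution $Q(x)=\prod_iP(x_i\mid x_{\pi(i)})$ satisfies $\Sigma$, and the chain rule gives the familiar identity $\KL(P\|Q)=h_P(\Sigma)$. Thus $\tol(\Sigma,L,\delta)\ge2\delta^2$ for every $L$.

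\section{Formal Statement of Results and Practical Implications}
\label{sec:results}

We state the negative result first.

\begin{theorem}[Ackermann-type lower bound]
\label{thm:lower}
Let $k\ge3$ and $L>0$. For every sufficiently small $\delta>0$ there is a strictly positive distribution $P$ on $24k+4$ finite variables with
\[
\TC(P)<L\qquad\text{and}\qquad h_P(\Sigma_{G_k})<\frac1{F_{k-1}(\lceil1/\delta\rceil)},
\]
such that $d(P,Q)>\delta$ for every $Q$ that satisfies $\Sigma_{G_k}$. This holds even if $Q$ may use larger domains.
\end{theorem}

In particular, no primitive recursive function of $n$ and $\lceil1/\delta\rceil$ bounds $1/\tol(\Sigma_G,1,\delta)$ for all graphs $G$ on $n$ vertices. The case $k=4$ gives tower-type growth on $100$ vertices.

The obstruction differs from the one in~\cite{K}, where approximate pairwise CIs fail to give approximate separations. Here \emph{every} separation has a tiny error. Consider a procedure that accepts a Markov network once all of its CI errors are below a threshold chosen without regard to the domain sizes. To guarantee closeness to the model, it needs an Ackermann-small threshold in the worst case. The theorem makes no claim about domains of a fixed size.

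The construction also applies to relations. A \emph{slice} of a relation on the vertices of $G_k$ is the binary relation left after fixing all variables except two matched ones.

\begin{theorem}
\label{thm:relations}
Let $k\ge3$. For every sufficiently small $\delta>0$ there is a finite relation $R\subseteq D_1\times\dots\times D_{24k+4}$ with two properties.
\begin{enumerate}[noitemsep]
\item For each matched pair, all but a $1/F_{k-1}(\lceil1/\delta\rceil)$ fraction of its slices are Cartesian products.
\item Every relation on these domains whose slices are all Cartesian products differs from $R$ in more than $\delta\prod_i|D_i|$ tuples.
\end{enumerate}
\end{theorem}

A binary relation is a product exactly when none of its $2\times2$ submatrices has rank two. Viewing $R$ as a partite hypergraph, Theorem~\ref{thm:relations} is therefore a lower bound for induced removal with a fixed finite list of patterns.

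The positive result says that a threshold nevertheless exists.

\begin{theorem}[Removal lemma]
\label{thm:removal}
Let $\Sigma$ be a set of saturated CIs. Then $\tol(\Sigma,L,\delta)>0$ for all $L<\infty$ and $\delta>0$.
\end{theorem}

For example, take the premises $\Sigma=\{(A;B|C),(A;C|B)\}$ of the intersection axiom. If $Q$ satisfies $\Sigma$, then $Q(\cdot\mid b,c)$ is constant on each connected component of the bipartite support of $(B,C)$. So under bounded total correlation, sufficiently accurate premises put $P$ near a distribution in which $A$ is independent of $(B,C)$ given a common function of $B$ and of $C$. The nearly shared bit in the counterexample of~\cite{K} is an instance of this.

\section{The Tolerance Has No Primitive Recursive Bound}
\label{sec:lower}

We prove Theorems~\ref{thm:lower} and~\ref{thm:relations}. Equation~\eqref{eq:swap} acts as an inference rule: two tuples of positive probability force two more. We use it to run a program with $k$ nested counters. Each step lets the program verify one more coordinate of a long vector, so inner loops that start later can be longer. After about $F_k(m)$ steps the program reaches a contradiction. The distribution $P$ records all steps but the last, whose premises have tiny probability. The counters are secret-shared, so a small change to $P$ cannot interrupt any step.

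Fix $k\ge3$ and an integer $m\ge k$. Constants in $O(\cdot)$ depend only on $k$.

\subsection{Registers and Stages}

Let $M=F_k(m)+1$ and $V=\FF_7^M$, with unit vectors $e_1,\dots,e_M$. We write $v[i]$ for the $i$th coordinate of $v\in V$, and set $v[0]=0$.

There are $24k$ \emph{registers}, each holding a vector of $V$. They form four \emph{banks}. Each bank has $k$ \emph{blocks}, and each block has three \emph{pairs} of registers. Let $r=12k$ be the number of pairs. Let $\XX$ be the set of assignments to all registers, and write $\dens(S)=|S|/|\XX|$. A \emph{clique} is a set of registers with at most one from each pair.

A set $S\subseteq\XX$ is \emph{closed} if fixing all registers outside one pair always leaves a Cartesian product. Intersections of closed sets are closed. A \emph{line} is obtained by fixing all registers but one. The set $S$ is \emph{thick} if it contains at least a fraction $\beta=7^{-(m+2)}$ of every line that it meets.

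A block is \emph{valid at $i$} if the $i$th coordinates of its six registers are the values at $1,\dots,6$ of a polynomial of degree at most $3$ over $\FF_7$. These values sum to minus the value at $0$. The \emph{secret} of a block is the sum of its six vectors, and the secrets of a bank $U$ are $\bar U_1,\dots,\bar U_k$. Interpolation gives two facts.
\begin{enumerate}[label=(S\arabic*),noitemsep]
\item Two assignments to a block that are valid at $i$ and agree outside one pair agree at coordinate $i$ in all six registers.
\item Draw a block uniformly among those that are valid everywhere and have a prescribed secret. Then any three of its registers are independent and uniform.
\end{enumerate}

Define ordered trees $\mathcal T(\ell,t)$ as follows. The tree $\mathcal T(0,t)$ is one leaf, numbered $t$. The root of $\mathcal T(\ell+1,t)$ has $t$ subtrees, of which the $i$th is $\mathcal T(\ell,F_\ell^{(i-1)}(t))$. By induction, the leaves of $\mathcal T(\ell,t)$ are $t,\dots,F_\ell(t)-1$ in order. An inner node whose first leaf is $t$ has $t$ children.

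The \emph{stages} are the leaves $m,\dots,F_k(m)-1$ of $\mathcal T(k,m)$. The path from the root to stage $t$ takes, at its $\ell$th step, child number $\lambda_\ell(t)$ out of $T_\ell(t)$ children. Thus $\lambda_\ell(t)\le T_\ell(t)\le t$, and $T_\ell(t)$ is determined by $\lambda_1(t),\dots,\lambda_{\ell-1}(t)$. The step from $t$ to $t+1$ has a \emph{type} $j\in[k]$: it keeps $\lambda_\ell$ for $\ell<j$, adds one to $\lambda_j$, and resets $\lambda_\ell$ to $1$ for $\ell>j$.

\begin{defn}
A bank $U$ is \emph{at stage $t$} if, for all $\ell\in[k]$ and $i\le T_\ell(t)$, block $\ell$ is valid at $i$ and $\bar U_\ell[i]=e_{\lambda_\ell(t)}[i]$. It is \emph{exactly at stage $t$} if this holds for all $i\le M$.
\end{defn}

\begin{lemma}
\label{lem:stage}
Let $U$ be at stage $t$, and let $t'\ne t$ be a stage. No change inside one pair, including the trivial change, puts $U$ at stage $t'$. Moreover,
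\[
\prod_\ell\bar U_\ell[\lambda_\ell(t)]=1\qquad\text{and}\qquad\prod_\ell\bar U_\ell[\lambda_\ell(t')]=0.
\]
\end{lemma}
\begin{proof}
Take the first $\ell$ with $\lambda_\ell(t)\ne\lambda_\ell(t')$, and let $i=\lambda_\ell(t')$. Then $i\le T_\ell(t')=T_\ell(t)$, so block $\ell$ is valid at $i$ and $\bar U_\ell[i]=0$. At stage $t'$ the block would be valid at $i$ with $\bar U_\ell[i]=1$, which (S1) rules out. The first product is $1$ by definition.
\end{proof}

Two banks $W,W'$ are \emph{$j$-linked at $i$} if all their blocks are valid at $i$ and
\[
\bar W'_\ell[i]=\begin{cases}\bar W_\ell[i]&\ell<j,\\ \bar W_\ell[i-1]&\ell=j,\\ e_1[i]&\ell>j.\end{cases}
\]
For $i\ge2$ this is one fixed condition $C_j$ on the values $(v[i-1],v[i])$, as $v$ runs over the registers of $W$ and $W'$.

\subsection{A Horn Program}

Let $\iota(t)\in\FF_7^k$ be the $j$th unit vector if $t+2$ is a stage and the step from $t+1$ to $t+2$ has type $j$. Let $\iota(t)=0$ if $t+2$ is not a stage. Define two multilinear maps by summing over the stages:
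\[
\alpha(v,u_1,\dots,u_k)=\sum_t(v[t+1],v[t+2])\prod_\ell u_\ell[\lambda_\ell(t)],\qquad
\gamma(u_1,\dots,u_k)=\sum_t\iota(t)\prod_\ell u_\ell[\lambda_\ell(t)].
\]
Write $\bar U=(\bar U_1,\dots,\bar U_k)$. By Lemma~\ref{lem:stage},
\begin{equation}
\label{eq:read}
\alpha(v,\bar U)=(v[t+1],v[t+2])\quad\text{and}\quad\gamma(\bar U)=\iota(t)\qquad\text{if $U$ is at stage $t$.}
\end{equation}

The \emph{profile} of $x\in\XX$ is the following list of $O(1)$ items:
\begin{itemize}[noitemsep]
\item for each register, its first $m+2$ coordinates;
\item $\gamma(u_1,\dots,u_k)$, for each bank and each choice of one register $u_\ell$ from each of its blocks;
\item $\alpha(v,u_1,\dots,u_k)$, for each such choice and each register $v$ outside that bank.
\end{itemize}
There are $2^{O(m)}$ profiles. By multilinearity, the profile determines $\gamma(\bar U)$, and also $\alpha(v,\bar U)$ for $v$ outside $U$.

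Each \emph{predicate} $p$ is a name with an associated set $S_p\subseteq\XX$. There is an \emph{input} predicate for each item of the profile and each possible value, and its set consists of the $x$ where the item has that value. The \emph{derived} predicates, for distinct banks $U,W,W'$ and $j\in[k]$, have the following sets.
\begin{itemize}[noitemsep]
\item $\Next_{U,W}$: for some $t$, $U$ is at stage $t$ and $W$ is at stage $t+1$.
\item $\Test^j_{U,W,W'}$: for some $t$, $U$ is at stage $t$ and $W,W'$ are $j$-linked at $1,\dots,t+2$.
\item $\Goal$: the empty set.
\end{itemize}
A register is \emph{free} for a derived predicate if it lies in none of the banks named by that predicate.

The program has the rules below. Rules (R1)--(R4) are included for all $j$ and all choices of distinct banks, and (R5) for one fixed choice.
\begin{enumerate}[label=(R\arabic*),noitemsep]
\item $[\,U$ is at stage $m$ and $W$ is at stage $m+1\,]\Rightarrow\Next_{U,W}$.
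\item $[\,U$ is at stage $m$ and $W,W'$ are $j$-linked at $1,\dots,m+2\,]\Rightarrow\Test^j_{U,W,W'}$.
\item $\Test^j_{U,W,W'}\wedge\Next_{U,U'}\wedge[\,(\alpha(v,\bar U'))_{v\in W\cup W'}$ satisfies $C_j\,]\Rightarrow\Test^j_{U',W,W'}$.
\item $\Next_{U,W}\wedge\Test^j_{U,W,W'}\wedge[\,\gamma(\bar U)$ is the $j$th unit vector$\,]\Rightarrow\Next_{W,W'}$.
\item $\Next_{U,W}\wedge[\,\gamma(\bar U)=0\,]\Rightarrow\Goal$.
\end{enumerate}

We now bring all rules to the form $p\wedge q\Rightarrow o$. Each bracket depends only on the profile. Replace the rule by one rule for each profile that satisfies the bracket, using the input predicates of that profile as premises. Split long conjunctions with auxiliary predicates, whose sets are the corresponding intersections. Finally, for each derived $p$ and each register $\rho$ that is free for $p$, add a \emph{copy} $p_\rho$ with $S_{p_\rho}=S_p$, and add the rules $p\wedge p\Rightarrow p_\rho$ and $p_\rho\wedge p_\rho\Rightarrow p$. The program has size $2^{O(m)}$.

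\begin{lemma}
\label{lem:program}
Every $S_p$ is closed, and the sets of input predicates are thick. There is a set $E\subseteq\XX$ with $\dens(E)\le7^{-F_k(m)}$ such that $S_p\cap S_q\subseteq S_o\cup E$ for every rule $p\wedge q\Rightarrow o$.
\end{lemma}
\begin{proof}
An input set depends only on a clique, so it is closed. Along any line, its item is constant or linear, and takes at most $7^{m+2}$ values. So the set is thick.

Take two members of a $\Next$ or $\Test$ set that agree outside one pair. By Lemma~\ref{lem:stage} they have the same $t$. For this $t$, the defining condition reads each block only at coordinates where it requires that block to be valid. By (S1), the two members agree at all these coordinates. Hence any mixture of them is a member too, and the set is closed. The remaining sets are empty, or are copies or intersections of closed sets.

Rules (R1) and (R2) hold for the sets $S_p$ by definition. In (R3), $U$ is at some stage $t$, $U'$ is at stage $t+1$, and $W,W'$ are linked up to $t+2$. By~\eqref{eq:read}, the bracket says that they are also linked at $t+3$, as required.

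In (R4), $U$ is at some stage $t$ and $W$ is at stage $t+1$. By~\eqref{eq:read}, $t+2$ is a stage and is reached by a step of type $j$. We have $T_\ell(t+2)\le t+2$ for all $\ell$, and $T_\ell(t+2)=T_\ell(t+1)$ for $\ell\le j$. Since $W,W'$ are $j$-linked up to $t+2$, the bank $W'$ is at stage $t+2$.

Let $E$ be the set where the premises of (R5) hold. On $E$, the bank $W$ is at the last stage. The parent of the last leaf has leaves $t_0,\dots,2t_0-1$, where $2t_0=F_k(m)$. So block $k$ of $W$ is valid at $1,\dots,t_0$, which has probability $7^{-2t_0}$.
\end{proof}

\subsection{From the Program to a Distribution}

Each register becomes a variable with domain $V\times\{0,1\}$, and we call the extra bit its \emph{flag}. There are four more variables $A,B,C,D$, whose joint value $(a,b,c,d)$ is the \emph{control}. The matching removed in $G_k$ consists of the $r$ register pairs, $\{A,C\}$ and $\{B,D\}$. Matched variables are \emph{partners}.

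We list certain combinations of flags and control, called \emph{modes}. Each mode $\omega$ has a set $S_\omega\subseteq\XX$ and a weight. Flags are zero and weights are $1$ unless stated otherwise. Predicate names are used as symbols, and all new symbols are distinct.

\begin{enumerate}[label=(M\arabic*)]
\item \emph{Predicates.} For each $p$, the mode $(p,p,p,p)$ has set $S_p$.

\item \emph{Gates.} For each rule $p\wedge q\Rightarrow o$, take new symbols $g,g'$. The modes
\[
(g,g,g,g),\quad(g,g',g,g'),\quad(g,g,g,g'),\quad(g,g',g,g)
\]
have sets $S_p$, $S_q$, $S_o$ and $S_p\cap S_q$. The first three are \emph{terminals} for $p$, $q$ and $o$.

\item \emph{Wires.} For each terminal $(g,b,g,d)$ for a predicate $p$, take a new symbol $w$ and the path
\[
(p,p,p,p),\ (p,w,p,p),\ (w,w,p,p),\ (w,w,p,d),\ (w,w,g,d),\ (w,b,g,d),\ (g,b,g,d).
\]
All its modes have set $S_p$. Each step changes one coordinate. The six steps lie, in order, in the slices
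\begin{equation}
\label{eq:slices}
(p,\cdot,p,\cdot),\ (\cdot,w,\cdot,p),\ (w,\cdot,p,\cdot),\ (\cdot,w,\cdot,d),\ (w,\cdot,g,\cdot),\ (\cdot,b,\cdot,d).
\end{equation}
The first slice is shared by the wires of $p$, and the others belong to this wire alone.

\item \emph{Supplies.} Give each slice in~\eqref{eq:slices} its own new symbol $*$. For both ends of each step in that slice, replace the partner of the changing coordinate by $*$. The resulting modes have set $\XX$.

\item \emph{Flagged supplies.} For each copy $p_\rho$, add the mode with control $(p_\rho,p_\rho,p_\rho,p_\rho)$ in which only the partner of $\rho$ has flag $1$. Its set is $\XX$.

\item \emph{Two tables.} Let $z$ be the symbol of $\Goal$, and let $1,2$ be new symbols. For $a\in\{1,2\}$ and $b\in\{z,1\}$, the modes $(a,b,1,z)$ and $(a,b,z,1)$ have set $\XX$. The mode $(1,z,1,z)$ has weight $2$.

\item \emph{Idle mode.} For a new symbol $0$, the mode $(0,0,0,0)$ has set $\XX$ and weight $s^2$, where $s$ is the total number of modes.
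\end{enumerate}

Note that $2^m\le s\le2^{O(m)}$. The domain of each control variable consists of the at most $s$ symbols that it takes. Let $P(\omega,x)$ be proportional to the weight of $\omega$ when $\omega$ is a mode and $x\in S_\omega$, and let $P$ be zero elsewhere. The weights of all modes sum to at most $2s^2$, so the normalizing constant lies between $s^2|\XX|$ and $2s^2|\XX|$. Therefore
\begin{equation}
\label{eq:mass}
P(\omega,x)\ge\frac1{2s^2|\XX|}\ \text{ on the support,}\qquad\sum_\omega P(\omega,x)\le\frac2{|\XX|}\ \text{ for all }x.
\end{equation}

\begin{lemma}
\label{lem:nearly}
Every slice of $P$ for a register pair has rank at most one. So does every slice for $\{A,C\}$ or $\{B,D\}$ whose register vectors $x$ lie outside $E$. Moreover,
\[
h_P(\Sigma_{G_k})\le4\cdot7^{-F_k(m)}\log s\qquad\text{and}\qquad\TC(P)=O((\log s)/s).
\]
\end{lemma}
\begin{proof}
A slice for a register pair has a fixed control. If it meets only one mode, then it has rank at most one, since every $S_\omega$ is closed. It can meet two modes only if the control is that of a copy $p_\rho$ and the pair contains $\rho$. Both modes then have flag $0$ at $\rho$, and neither of their sets depends on $\rho$. So all nonzero rows indexed by $\rho$ are equal.

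Now fix $x\notin E$ and the flags. Flagged modes with the same flags lie in different control slices, so assume that all flags are zero. Three kinds of slices contain more than one mode.
\begin{itemize}[noitemsep]
\item A slice in~\eqref{eq:slices} is, up to transposition, a matrix with two columns. The column $*$ is all ones. The other is all ones or all zeros, according to whether $x\in S_p$.
\item A gate slice $(g,\cdot,g,\cdot)$ is all ones if $x\in S_p\cap S_q$, by Lemma~\ref{lem:program}. Otherwise its support lies in the row $b=g$ or in the column $d=g'$.
\item A slice that meets (M6) contains two of those modes, in one row or column. The only further mode that can occur is $(z,z,z,z)$, whose set is empty.
\end{itemize}
Each of these has rank at most one. So only the two control CIs have errors. By~\eqref{eq:mass}, each error is at most $2\,\dens(E)\log s$.

For the total correlation, compare $P$ with the product distribution in which the register vectors are uniform, and each flag and control variable has its marginal under $P$. This gives
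\[
\TC(P)\le(24k+4)H(\omega)+\sum_{\omega:\,S_\omega\ne\emptyset}P(\omega)\log\frac1{\dens(S_\omega)}.
\]
Every mode but the idle one has $P(\omega)\le2\,\dens(S_\omega)/s^2$. Hence $H(\omega)=O((\log s)/s)$, and the sum is at most $2/s$.
\end{proof}

\subsection{Small Changes Do Not Stop the Program}

The first lemma shows that a missing tuple can always be blamed on a clique.

\begin{lemma}
\label{lem:blame}
Let $S$ be thick, let $S'$ be closed, and let $x\in S\setminus S'$. There is a clique $K$ of size $r$ such that $S\setminus S'$ contains at least a fraction $(\beta/2)^r$ of the tuples that agree with $x$ on $K$.
\end{lemma}
\begin{proof}
Take $y\in S\setminus S'$ and a pair. One of the two corresponding lines through $y$ misses $S'$, since otherwise closedness would give $y\in S'$. At least a fraction $\beta$ of this line lies in $S\setminus S'$.

Start from $x$ and treat the pairs in turn. Suppose that we have chosen one register from each of the first $i$ pairs, and that $S\setminus S'$ contains a fraction at least $(\beta/2)^i$ of the tuples obtained from $x$ by varying them. At least half of these members of $S\setminus S'$ have a line as above in the same register of the next pair. Choose that register. The lines are disjoint, so the claim holds for $i+1$. At the end, let $K$ consist of the registers not chosen.
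\end{proof}

Set $\kappa=3^{-r}/(5r)$ and $\theta_i=(\beta/2)^r\kappa^{r-i}$ for $0\le i\le r$. Then $2^{-O(m)}\le\theta_0<1/2$.

\begin{lemma}
\label{lem:robust}
Let $R'$ be a relation that satisfies $\Sigma_{G_k}$. Let $\ZZ\subseteq\XX$ contain every $x$ for which some point $(\omega,x)$ of the support of $P$ is missing from $R'$. If $\dens(\ZZ)<\theta_0$, then $R'$ contains the point with mode $(z,z,z,z)$ and vectors $x$ for more than half of all $x\in\XX$.
\end{lemma}
\begin{proof}
Say that a mode $\omega$ is \emph{present} at $x$ if $(\omega,x)\in R'$. Say that $p$ \emph{holds} at $x$ if the unflagged mode $(p,p,p,p)$ is present at $x$.

For an assignment $y$ to a clique $K$, let $\zeta(y)$ be the fraction of its extensions to $\XX$ that lie in $\ZZ$. Call $y$ \emph{safe} if $\zeta(y)<\theta_{|K|}$. An assignment to any set of registers is \emph{good} if all its restrictions to cliques are safe. The empty assignment is good, and restrictions of good assignments are good.

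\smallskip\emph{Step 1: extension.}
Let $x$ be a good partial assignment. Let $y$ be a random assignment to some other registers that is uniform on every clique. We claim that $(x,y)$ is good with probability at least $1-1/(5r)$.

Take a clique $K$ that meets the registers of $y$, and let $K'\subsetneq K$ be its part in $x$. Then
\[
\EE\,\zeta((x,y)_K)=\zeta(x_{K'})<\kappa\,\theta_{|K|}.
\]
Markov's inequality and a union bound over the $3^r$ cliques prove the claim. By (S2), the claim applies when $y$ is a uniformly random bank exactly at a given stage. Hence \emph{any bank of a good tuple can be reassigned to be exactly at any chosen stage, with the tuple remaining good.}

\smallskip\emph{Step 2: the rules work at good tuples.}
Let $x\in\XX$ be good. Suppose that $S_\omega$ is thick and contains $x$. The set $S'$ of tuples at which $\omega$ is present is closed, and $S_\omega\setminus S'\subseteq\ZZ$. If $x\notin S'$, Lemma~\ref{lem:blame} would give an unsafe restriction of $x$. So $\omega$ is present at $x$. In particular, all supplies, flagged or not, are present at $x$, and all input predicates of the profile of $x$ hold at $x$.

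Suppose that one end of a wire step is present at $x$. Combining it with the supply made from the other end shows that the other end is present. For example, $(a,b,c,d)$ and $(a,b',c,*)$ give $(a,b',c,d)$. In a gate, $(g,g,g,g)$ and $(g,g',g,g')$ give $(g,g,g,g')$. Thus, for each rule $p\wedge q\Rightarrow o$, if $p$ and $q$ hold at $x$ then so does $o$. Consequently (R1)--(R5) can be applied at $x$ whenever their brackets are true of $x$.

\smallskip\emph{Step 3: free registers can be changed.}
Let $p$ be derived, and let $x,x'$ be good tuples that differ only in registers free for $p$. We claim that if $p$ holds at $x$, then it holds at $x'$.

Suppose first that they differ in a single register $\rho$. By Step 2, $p_\rho$ holds at $x$, and its flagged supply is present at $x'$. These two points differ only at $\rho$ and in the flag of its partner. Take the variable $\rho$ from the second point and its partner from the first. This shows that $p_\rho$, and hence $p$, holds at $x'$.

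In general, draw uniform values for the registers where $x$ and $x'$ differ. Change these registers one at a time to the random values, and then one at a time to the values of $x'$. There are at most $4r$ intermediate tuples. Each extends a restriction of $x$ or of $x'$ by uniform values. By Step 1, all of them are good with positive probability, and the claim follows.

\smallskip\emph{Step 4: induction on the stage.}
We prove the following for each stage $t$, all distinct banks, and all good $x\in\XX$.
\begin{itemize}[noitemsep]
\item[(a$_t$)] If $U$ is exactly at stage $t$ and $W$ is exactly at stage $t+1$, then $\Next_{U,W}$ holds at $x$.
\item[(b$_t$)] If $U$ is exactly at stage $t$ and $W,W'$ are $j$-linked everywhere, then $\Test^j_{U,W,W'}$ holds at $x$.
\end{itemize}
For $t=m$, apply (R1) and (R2). Assume both statements for $t$, and let $t+1$ be a stage.

For (b$_{t+1}$), let $U'$ be exactly at stage $t+1$ in $x$, and let $W,W'$ be $j$-linked everywhere. By Step 1, reassign the fourth bank $U$ to be exactly at stage $t$, obtaining a good $x'$. The premises of (R3) hold at $x'$ by (a$_t$), (b$_t$) and~\eqref{eq:read}. So $\Test^j_{U',W,W'}$ holds at $x'$, and by Step 3 at $x$.

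For (a$_{t+1}$), let $W$ and $W'$ be exactly at stages $t+1$ and $t+2$ in $x$. They are $j$-linked everywhere, where $j$ is the type of this step. Reassign a third bank $U$ to be exactly at stage $t$, obtaining a good $x'$. The premises of (R4) hold at $x'$ by (a$_t$), (b$_t$) and~\eqref{eq:read}. So $\Next_{W,W'}$ holds at $x'$, and by Step 3 at $x$.

Finally, Step 1 gives a good tuple in which the two banks of (R5) are exactly at the last two stages. There $\Goal$ holds. All registers are free for $\Goal$, so it holds at every good tuple. By Step 1, more than half of all tuples are good.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:relations}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that $Q$ satisfies $\Sigma_{G_k}$ and that $d(P,Q)<\theta_0/(80s^2)$. Let $\ZZ$ be the set of $x$ for which some point $(\omega,x)$ of the support of $P$ has $|Q(\omega,x)/P(\omega,x)-1|>1/20$. By~\eqref{eq:mass},
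\[
\dens(\ZZ)\le80s^2d(P,Q)<\theta_0.
\]
Apply Lemma~\ref{lem:robust} to the support of $Q$. It gives an $x\notin\ZZ$ at which $\Goal$ holds. Fix this $x$, set all flags to zero, and write $Q(a,b,c,d)$ for the resulting probabilities.

We know that $Q(z,z,z,z)>0$, and that $Q$ is positive at the eight modes of (M6). Let $a\in\{1,2\}$. Combining $(z,z,z,z)$ with $(a,z,1,z)$ gives $Q(a,z,z,z)>0$. Combining this with $(a,1,z,1)$ gives $Q(a,1,z,z)>0$. So the cross ratio
\[
\chi(c,d)=\frac{Q(1,z,c,d)\,Q(2,1,c,d)}{Q(2,z,c,d)\,Q(1,1,c,d)}
\]
is defined for $(c,d)=(1,z)$, $(z,z)$ and $(z,1)$. The CI for $\{A,C\}$ gives $\chi(1,z)=\chi(z,z)$, and the CI for $\{B,D\}$ gives $\chi(z,z)=\chi(z,1)$. But $x\notin\ZZ$, so the weights in (M6) give
\[
\chi(1,z)/\chi(z,1)\ge2\,(19/21)^4>1.
\]
This is a contradiction. Hence there is a positive integer $c_k$ such that $d(P,Q)\ge2^{-c_km}$ for every $Q$ that satisfies $\Sigma_{G_k}$. The argument did not restrict the domains of $Q$.

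Given a small $\delta$, take the largest $m$ with $2^{-c_km}>\delta$. Then $m$ is large, and $\lceil1/\delta\rceil\le2^{c_k(m+1)}\le2^{2^m}$. Since $F_{k-1}(t)\ge2^t$,
\begin{equation}
\label{eq:growth}
F_k(m)\ge F_{k-1}^{(3)}(m)\ge F_{k-1}\bigl(2^{2^m}\bigr)\ge F_{k-1}(\lceil1/\delta\rceil).
\end{equation}
For large $m$, Lemma~\ref{lem:nearly} gives $\TC(P)<L$ and $h_P(\Sigma_{G_k})<1/F_k(m)$. These two quantities, and the distance from the model, are continuous in $P$. So the strict inequalities survive mixing $P$ with a small enough multiple of the uniform distribution, which makes it strictly positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relations}]
Let $R$ be the support of $P$ before this last mixing. By Lemmas~\ref{lem:program} and~\ref{lem:nearly}, for each matched pair at most a fraction $7^{-F_k(m)}$ of the slices are not products.

There are at most $2^{2r}s^4$ choices of flags and control. Suppose that $R'$ satisfies $\Sigma_{G_k}$ and differs from $R$ in less than a fraction $\theta_0/(2^{2r}s^4)$ of all tuples. Then the set $\ZZ$ of those $x$ over which they differ has density below $\theta_0$. By Lemma~\ref{lem:robust}, $R'$ contains the mode of $\Goal$ over more than half of $\XX$. Since $R$ contains it nowhere, $\dens(\ZZ)>1/2$, a contradiction. So any such $R'$ differs from $R$ in a fraction at least $2^{-O(m)}$ of the tuples. Choose $m$ as before and apply~\eqref{eq:growth}.
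\end{proof}

\section{Repair for Saturated CIs}
\label{sec:removal}

We prove Theorem~\ref{thm:removal}. Suppose that it fails for some $\Sigma$, $L$ and $\delta<1$. Then there are distributions $P_\nu$, $\nu=1,2,\dots$, with $\TC(P_\nu)\le L$ and $h_{P_\nu}(\Sigma)\to0$, none of which has a repair within distance $\delta$.

Discard symbols of probability zero. Let $\mu_\nu$ be the product of the marginals of $P_\nu$, and let $f_\nu=P_\nu/\mu_\nu$. Since $\EE_{\mu_\nu}f_\nu\log f_\nu\le L$, the $f_\nu$ are uniformly integrable. We pass to a limit that satisfies $\Sigma$ exactly, and then sample the limit on the original domains.

\subsection{The Limit Array}

For $i\in[n]$ and $j\in\mathbb Z$, draw $s_{i,j}$ independently from the $i$th marginal of $P_\nu$. Define a random array on $\mathbb Z^n$ by
\[
\Phi^\nu(j_1,\dots,j_n)=f_\nu(s_{1,j_1},\dots,s_{n,j_n}).
\]
Its entries are nonnegative with mean $1$, so the laws are tight in the product topology. Pass to a subsequence along which $\Phi^\nu$ converges in law to an array $\Phi$. The law of $\Phi$ is unchanged if each index is relabelled by an injection $\mathbb Z\to\mathbb Z$.

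\begin{lemma}
\label{lem:limit}
Almost surely $\Phi$ satisfies $\Sigma$.
\end{lemma}
\begin{proof}
Let $\sigma=(X;Y|Z)\in\Sigma$. The distribution $P_\nu(x\mid z)P_\nu(y,z)$ satisfies $\sigma$, and the KL divergence of $P_\nu$ from it is $h_{P_\nu}(\sigma)$. Its density $g_\nu$ with respect to $\mu_\nu$ satisfies $\sigma$ too, and $\EE_{\mu_\nu}|f_\nu-g_\nu|\to0$ by Pinsker's inequality. So the arrays sampled from $g_\nu$ also converge in law to $\Phi$. They satisfy~\eqref{eq:swap}, which is a closed condition.
\end{proof}

A \emph{partial index} is a tuple $e=(e_i)_{i\in S}$ of positive integers, where $S\subseteq[n]$ may be empty. Write $e'\le e$ if $e'$ is a restriction of $e$. Let $N_i$ consist of the nonpositive integers, together with $e_i$ if $i\in S$. Let $\Phi_e$ be the restriction of $\Phi$ to $\prod_iN_i$. We rename each $e_i$ as $1$, so that the range and the law of $\Phi_e$ depend only on $S$. Put $\Phi_{<e}=(\Phi_{e'})_{e'<e}$. It consists of the entries of $\Phi_e$ whose index does not extend $e$.

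\begin{lemma}
\label{lem:ci}
Given $\Phi_{<e}$, the array $\Phi_e$ is independent of $(\Phi_{e'})_{e'\not\ge e}$.
\end{lemma}
\begin{proof}
Let $\Psi$ be the restriction of $\Phi$ to all indices that do not extend $e$. It determines $\Phi_{<e}$ and every $\Phi_{e'}$ with $e'\not\ge e$. Let $Y$ be a bounded function of finitely many entries of $\Phi_e$. Choose bijections $\mathbb Z\to N_i$ that fix the indices used by $Y$, and fix $e_i$ for $i\in S$. Relabelling by them shows that $(Y,\Psi)$ has the same law as $Y$ together with a rearrangement of $\Phi_{<e}$. So $\EE[Y\mid\Psi]$ and $\EE[Y\mid\Phi_{<e}]$ have the same $L^2$ norm. The second is an orthogonal projection of the first, so they are equal.
\end{proof}

\begin{lemma}
\label{lem:coding}
Let the variables $\tau_e$ be independent, uniform on $[0,1]$, and independent of $\Phi$. There are Borel maps $\Gamma_S$ into $[0,1]$ and a Borel map $\psi:[0,1]^{2^n}\to[0,\infty)$ with the following properties. The variables $\xi_e=\Gamma_S(\Phi_e,\tau_e)$, where $S$ is the support of $e$, are independent and uniform. Almost surely,
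\[
\Phi(j)=\psi\bigl((\xi_{j|_S})_{S\subseteq[n]}\bigr)\quad\text{for every $j$ with positive entries.}
\]
\end{lemma}
\begin{proof}
We use the distributional transform~\cite{Rus}. If a real variable $Y$ has distribution function $G$, and $\tau$ is uniform and independent of $Y$, then $\xi=G(Y-)+\tau\,(G(Y)-G(Y-))$ is uniform, and almost surely $Y$ is the $\xi$-quantile of $G$.

Identify the range of $\Phi_e$ with $\mathbb R$ by a Borel isomorphism. Apply the transform to the conditional law of $\Phi_e$ given $\Phi_{<e}$. This defines $\xi_e$ by a map that depends only on $S$. Given $\Phi_{<e}$, the variable $\xi_e$ is uniform. By Lemma~\ref{lem:ci}, it is therefore independent of $(\xi_{e'})_{e'\not\ge e}$. Listing any finite set of partial indices by increasing size shows that the $\xi_e$ are mutually independent. Also, $\Phi_e$ is almost surely a fixed function of $\xi_e$ and $\Phi_{<e}$. Induction on $|S|$ gives $\psi$.
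\end{proof}

Lemmas~\ref{lem:limit} and~\ref{lem:coding} have the following consequence for any finite domains. Attach a number $\eta_{S,y}\in[0,1]$ to each $S\subseteq[n]$ and each $y\in\prod_{i\in S}D_i$. Then
\begin{equation}
\label{eq:sample}
f_\eta(x)=\psi\bigl((\eta_{S,x_S})_S\bigr)\quad\text{satisfies $\Sigma$ for Lebesgue-almost every $\eta$.}
\end{equation}
The function $\psi$ is integrable, since the entries of $\Phi$ have mean at most $1$.

\subsection{Proof of Theorem~\ref{thm:removal}}

Let $\mathbf 1=(1,\dots,1)$, and let $\xi=(\xi_{\mathbf 1|_S})_S$, which is uniform on $[0,1]^{2^n}$. Under the law of its arguments, each $\Gamma_S$ is a limit in probability of continuous maps into $[0,1]$. Continuous maps preserve convergence in law. A diagonal argument therefore gives continuous maps $\Gamma_S^\nu$ such that
\[
\Bigl(\Phi^\nu(\mathbf 1),\ \bigl(\Gamma^\nu_S(\Phi^\nu_{\mathbf 1|_S},\tau_{\mathbf 1|_S})\bigr)_S\Bigr)\longrightarrow(\psi(\xi),\xi)\quad\text{in law.}
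\]
The array $\Phi^\nu_{\mathbf 1|_S}$ depends only on the samples $s_{i,j}$ with $j\le0$ and on $(s_{i,1})_{i\in S}$. For $y\in\prod_{i\in S}D_i$, let $\xi^\nu_{S,y}$ be the value of $\Gamma^\nu_S$ when $y$ is substituted for $(s_{i,1})_{i\in S}$. If $x\sim\mu_\nu$ is independent of these random labels, the last display reads
\begin{equation}
\label{eq:labels}
\bigl(f_\nu(x),\ (\xi^\nu_{S,x_S})_S\bigr)\longrightarrow(\psi(\xi),\xi)\quad\text{in law.}
\end{equation}

Cut $[0,1]$ into equal intervals, and let $\bar\psi$ be the average of $\psi$ over each resulting box of $[0,1]^{2^n}$. Take enough intervals that $\|\psi-\bar\psi\|_1<\delta/4$. Given the labels, draw the $\eta_{S,y}$ independently, each uniform in the interval that contains $\xi^\nu_{S,y}$. The law of the finite family $\eta$ is absolutely continuous. By~\eqref{eq:sample}, $f_\eta$ satisfies $\Sigma$ almost surely.

Write $\bar f(x)$ for the common value of $\bar\psi$ at $(\xi^\nu_{S,x_S})_S$ and at $(\eta_{S,x_S})_S$. The function $\bar\psi$ is bounded and continuous almost everywhere. So~\eqref{eq:labels} and uniform integrability give
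\[
\EE|f_\nu(x)-\bar f(x)|\longrightarrow\|\psi-\bar\psi\|_1<\delta/4.
\]
Also by~\eqref{eq:labels}, the box that contains $(\xi^\nu_{S,x_S})_S$ is asymptotically uniform. Hence, for large $\nu$, the vector $(\eta_{S,x_S})_S$ has density at most $2$, and
\[
\EE|f_\eta(x)-\bar f(x)|\le2\|\psi-\bar\psi\|_1<\delta/2.
\]
So for large $\nu$ there is an $\eta$ for which $f_\eta$ satisfies $\Sigma$ and $\|f_\eta\mu_\nu-P_\nu\|_1<\delta$. The measure $f_\eta\mu_\nu$ satisfies $\Sigma$, and its mass is within $\delta$ of $1$. Normalizing it gives a distribution $Q$ that satisfies $\Sigma$ and has $\|Q-P_\nu\|_1<2\delta$. This is a repair within distance $\delta$, a contradiction. \qed

\subsection{Necessity of the Hypothesis}
\label{sec:needed}

A point--line configuration, of the kind used by Kaced and Romashchenko~\cite{KR}, shows that Theorem~\ref{thm:removal} fails for $L=\infty$. Let $q\ge11$ be prime. Let $B=D$ be uniform among the $N>q^4$ affine lines of $\FF_q^3$, and let $A,C$ be distinct uniform points on that line. Then $I(B;D|AC)=0$ and $I(A;C|BD)=\log\frac q{q-1}$, which tends to $0$. Every outcome has the same probability $u>1/(Nq^2)$.

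Suppose that $Q$ satisfies both CIs and is within distance $1/100$. For at least $96\%$ of the outcomes $(a,\ell,c,\ell)$, both it and $(c,\ell,a,\ell)$ have $Q$-mass at least $u/2$. By~\eqref{eq:swap}, so does $(a,\ell,a,\ell)$ or $(c,\ell,c,\ell)$. Let $n_a$ count the lines $\ell\ni a$ with $Q(a,\ell,a,\ell)\ge u/2$. Then $\sum_an_a\ge0.48Nq$. The slice $A=C=a$ is nonnegative of rank at most one, so its mass is at least $n_a^2u/2$. By convexity the total mass is at least $(0.48Nq)^2u/(2q^3)>0.11q>1$, which is impossible.

\section{Conclusion and Future Work}
\label{sec:conclusion}

Under bounded total correlation, small errors in a set of saturated CIs guarantee a nearby exact model, whatever the domain sizes. The accuracy that this requires is quadratic for every Bayesian network, while for Markov networks it reaches every level of the Ackermann hierarchy.

Three questions remain. First, the proof of Theorem~\ref{thm:removal} uses compactness and gives no explicit threshold. We do not know whether each fixed graph has a primitive recursive bound. Second, we have not tried to minimize the graphs, and we do not know whether the four-cycle already forces tower-type growth. Third, our lower bound depends on forcing absent tuples to appear, so it does not address the non-induced hypergraph removal lemma.

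\end{document}
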